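# Offline Storage Source Selection and Scheduling: Hard Capacities versus a Small Energy Reserve

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the approximability of the offline Source Selection and Scheduling Problem (S3P) of Hajiesmaili, Chen, Mallada and Chau. A microgrid must cover shortages over $T$ slots by recruiting among $n$ storage devices. Each device has an availability window, an energy capacity, a power limit, a fixed cost and a unit cost.

Without power limits, we give a fully polynomial-time approximation scheme that violates no constraint. With power limits and binary-encoded data, we show that S3P is as hard to approximate as set cover. A small energy reserve removes most of this hardness. Our randomized algorithm covers every shortage, obeys every power limit, and exceeds energy capacities by a factor of at most $1+\varepsilon$. Its expected cost is $O(\varepsilon^{-1}\log\log(4\min\{\kappa,T\}))$ times the optimum, where $\kappa$ is the largest ratio between power limits of devices with a positive fixed cost. For fixed $\varepsilon$ and bounded $\kappa$ this is a constant, whatever the fleet size, horizon, capacities and prices. For $\varepsilon\le1/4$, the bound matches the integrality gap of the relaxation that we round.

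## KEYWORDS

Demand response, energy storage, capacitated covering, approximation algorithms, integrality gap

## 1 INTRODUCTION

Electric vehicles and home batteries can cover the supply shortage of a microgrid, provided that the operator recruits the right devices and discharges them at the right times. Hajiesmaili et al. [18] formalized this task as S3P. They identified two difficulties: the problem is combinatorial, and its input arrives online. Their competitive guarantee concerns a fractional version without power limits, and they left the loss from rounding open.

This paper addresses the first difficulty. We ask how well actual devices can be selected when the input is known, as in day-ahead planning. The neighboring problems, metric capacitated facility location and interval cover, have constant-factor approximations [2, 12]. As observed in [18], neither result applies to S3P. To our knowledge, the only lower bound for S3P has been NP-hardness, and the only upper bounds have been logarithmic ones that ignore the interval structure.

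**Challenges.** An energy capacity couples the slots of a window, because energy spent in one slot is missing in another. A source therefore has no fixed coverage profile, and geometric covering methods need such a profile. A fractional solution does assign profiles, but they can be arbitrary. Rounding them independently requires a union bound over the slots and loses a factor of $\log T$.

**Contribution.** Let $\kappa$ be the largest ratio between power limits of sources with a positive fixed cost, and let $\lambda=\min\{\kappa,T\}$. All our results are offline.

$\triangleright$ With hard capacities, S3P is NP-hard to approximate within $\Omega(\log(nT))$, even when $\kappa=1$ and all unit costs are zero (Theorem 2.1). The reduction uses exponentially large numbers of polynomial bit length.

$\triangleright$ If energy capacities may be exceeded by a factor of $1+\varepsilon$, a randomized algorithm achieves expected ratio $O(\varepsilon^{-1}\log\log 4\lambda)$ and keeps all other constraints (Theorem 3.1). On the hard instances above, this ratio is $O(1/\varepsilon)$. The main step replaces each energy constraint by a single *participation factor*, which restores the geometry of the problem.

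$\triangleright$ Without power limits, the case analyzed in [18], S3P has a fully polynomial-time approximation scheme (FPTAS) with no violation (Theorem 3.2).

$\triangleright$ For $\varepsilon\le 1/4$, our strengthened relaxation has integrality gap $\Theta(\varepsilon^{-1}\log\log 4\lambda)$ against solutions with $1+\varepsilon$ times the energy (Theorem 4.1).

Sec. 2 states the problem and proves its hardness. Sec. 3 presents the algorithms, and Sec. 4 proves the integrality gap. Secs. 5 and 6 discuss related work and open questions. The algorithms are analyzed in Appendix A.

## 2 PROBLEM FORMULATION

### 2.1 System Model

We use the model of [18], with the notation in Table 1. All data are nonnegative integers written in binary, with $c_i,k_i\ge1$. The $T$ shortages are listed explicitly. A source is *paid* if $f_i>0$ and *free* otherwise. For a vector $z$ and an index set $A$, we write $z(A)=\sum_{i\in A}z_i$. Logarithms are to base 2.

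**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $T$ | Numbers of sources and slots |
| $\mathcal T_i=[a_i,b_i]$ | Availability window of source $i$ |
| $\mathcal I_t$ | Sources available in slot $t$ |
| $c_i$, $k_i$ | Energy capacity and per-slot power limit |
| $f_i$, $u_i$ | Fixed cost and unit cost |
| $d_t$ | Shortage in slot $t$ |
| $\kappa$ | $\max k_i/k_j$ over paid sources (1 if there are none) |
| $\lambda$ | $\min\{\kappa,T\}$ |

### 2.2 The Problem and Its Hardness

The variable $x_i\in\{0,1\}$ selects source $i$. The variable $y_i(t)\ge0$ is its output, which is zero outside $\mathcal T_i$.

$$
\begin{aligned}
\text{S3P:}\quad\min\ &\sum_i\Big(f_ix_i+u_i\sum_t y_i(t)\Big)\\
\text{s.t. }&\textstyle\sum_t y_i(t)\le c_ix_i&&\forall i,&&\text{(1a)}\\
&y_i(t)\le k_ix_i&&\forall i,t,&&\text{(1b)}\\
&\textstyle\sum_i y_i(t)\ge d_t&&\forall t.&&\text{(1c)}
\end{aligned}
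$$

We assume that the instance is feasible and denote its optimum by OPT. For fixed $x$ the problem is a minimum-cost flow, so OPT is an integer.

A solution with binary $x$ is **$\beta$-feasible** if it satisfies (1b), (1c), and (1a) with $\beta c_i$ in place of $c_i$. Only energy is augmented, and OPT always refers to the original capacities.

**Theorem 2.1.** *There is a constant $c_0>0$ such that, unless P = NP, no polynomial-time algorithm always finds a $(1+\frac1{12T})$-feasible solution of cost at most $c_0\log(nT)\cdot\mathrm{OPT}$. This holds even if all unit costs are zero and the paid sources are identical apart from their one-slot windows.*

*Proof.* Take a set cover instance with elements $1,\dots,N$ and sets $S_1,\dots,S_m$, and let $M=4m+1$. The horizon consists of $m$ blocks. Block $j$ has one *head* slot of level 0, followed by $2m$ slots of level $e$ for each $e=1,\dots,N$.

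There are two kinds of free sources. Each has an index $e$ and a set $D$ of *duty* slots.

- **Trunk $e$**, for every element $e$. It is always available and has power $M^e$. Its duty slots are all slots of level at most $e$. Its capacity is $M^e(|D|-2m)$.
- **Relay $(j,e)$**, for every $e\in S_j$. It is available in block $j$ and has power $2mM^e$. Its duty slots are those of block $j$ with level less than $e$. Its capacity is $2mM^e|D|$.

Let $d_t$ be the total power of the sources on duty at $t$. Paid source $j$ is available only at the head of block $j$, with $f_j=1$ and $c_j=k_j=\max_t d_t$.

*A cover $X$ gives a feasible solution of cost $|X|$.* Run every free source at full power on its duty slots. This meets all shortages, and the only violation is that trunk $e$ spends $2mM^e$ too much.

Now let the paid sources in $X$ take over their head slots entirely. For each $e$, choose $j\in X$ with $e\in S_j$. Relay $(j,e)$ has saved $2mM^e$ at the head. It uses this energy to replace trunk $e$ on the $2m$ level-$e$ slots of block $j$. All constraints now hold.

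*Every $(1+\frac1{12T})$-feasible solution selects a cover.* Let $X$ be the selected paid sources, and suppose that $e$ is uncovered. Let $S$ consist of the slots of level at most $e$, except the heads of the blocks in $X$. Paid sources supply nothing in $S$. Define the *share* of a free source as its power times $|D\cap S|$. The shares sum to $d(S)$.

A source of index greater than $e$ is on duty in every slot of $S$ within its window. By its power limit, it supplies at most its share.

For a source of index $e'\le e$, the set $D\setminus S$ contains only heads of blocks in $X$. Its capacity minus its share is therefore:

- $M^{e'}(|X|-2m)\le-mM^{e'}$ for trunk $e'$;
- $2mM^{e'}$ for relay $(j,e')$ with $j\in X$;
- zero for every other relay.

No relay $(j,e)$ has $j\in X$. Hence these differences sum to at most
$$-mM^e+2m^2\sum_{e'<e}M^{e'}<-mM^e+\frac{2m^2M^e}{M-1}=-\frac{mM^e}{2}.$$
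The sources of index at most $e$ have total capacity at most $\sum_{e'\le e}(1+2m)TM^{e'}\le6mTM^e$. Augmentation thus adds at most $mM^e/2$. The supply in $S$ is less than $d(S)$, a contradiction.

The instance has polynomial encoding length. The theorem follows because set cover is NP-hard to approximate within a constant times the logarithm of the instance size [15]. □

## 3 APPROXIMATION ALGORITHMS

### 3.1 A Strengthened Linear Relaxation

Relaxing $x_i$ to $[0,1]$ leaves an unbounded gap. A single source with $c_1=k_1=C$ covers one unit of shortage with $x_1=1/C$.

We therefore add the flow-cover inequalities of [10] to each slot. For every $t$ and every $A\subseteq\mathcal I_t$ with $r=d_t-k(A)>0$, we require
$$\sum_{i\in\mathcal I_t\setminus A}\min\{y_i(t),\,r x_i\}\ge r.\tag{2}$$
Integral solutions satisfy (2), since the sources outside $A$ supply at least $r$ and each contributing source has $x_i=1$. Choosing one term in each minimum turns (2) into an equivalent family of linear inequalities. We call the resulting relaxation S3P-FC.

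Fix a rational $\varepsilon\in(0,1]$. For a point $(x,y)$, let
$$A_t=\{i\in\mathcal I_t:\ (1+\varepsilon)y_i(t)\ge k_i\},\qquad r_t=d_t-k(A_t).$$
The point is *admissible* if it lies in the plain relaxation and satisfies (2) for $A=A_t$ whenever $r_t>0$. Our rounding needs only admissibility.

An admissible point of cost at most $2\,\mathrm{OPT}$ can be found by the method of [11]. For $B=0,1,2,4,\dots$, run the ellipsoid algorithm on S3P-FC with cost bounded by $B$. Stop at any admissible query point of cost at most $B$. Every other query point yields a violated linear inequality. The first success occurs at some $B\le2\,\mathrm{OPT}$.

### 3.2 Rounding with Participation Factors

The rounding has three stages.

**Heavy sources.** Let $\delta=\varepsilon/80$. A source is *heavy* if it is free or has $x_i\ge\delta$. We select all heavy sources and give them outputs
$$\hat y_i(t)=\min\{k_i,(1+\varepsilon)y_i(t)\}.\tag{3}$$
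A slot is *open* if these outputs do not cover $d_t$.

A source is *light* if it is not heavy and $\sum_t y_i(t)>0$. Let $\mathcal L$ be the set of light sources. For $i\in\mathcal L$, put
$$p_i=\frac{x_i}{\delta}<1,\qquad E_i=\frac{\sum_t y_i(t)}{x_i}\le c_i,\qquad \pi_i=f_i+u_iE_i.$$
If $\kappa\le T$, let $\hat k_i$ be $k_i$ rounded down to a power of two. If $\kappa>T$, round $\min\{k_i,E_i\}$ down instead, allowing negative exponents. For an open slot $t$, let $\mu_i(t)=\min\{\hat k_i,r_t\}$ if $t\in\mathcal T_i$, and $\mu_i(t)=0$ otherwise.

**Participation factors.** We discard the fractional schedules of the light sources. In the open slots we replace them by schedules of the form
$$s_i(t)=\min\{\mu_i(t),\ \alpha_i\gamma_t\}.\tag{4}$$
Here $\alpha_i$ is the participation factor of source $i$, and $\gamma_t$ is a signal common to all sources. Given $\alpha$, the signal $\gamma_t$ is the least value for which
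$$\sum_{i\in\mathcal L}p_is_i(t)=5r_t.\tag{5}$$
The purpose of (4) is that available sources of equal rounded power are ranked in the same order in every slot.

**Selection.** Let $V$ be the set of values taken by $\hat k_i$. Form the following ordered *groups* of light sources, breaking ties arbitrarily:

- $G_v=\{i:\hat k_i=v\}$ for each $v\in V$, by decreasing $\alpha_i$;
- $G'_v=\{i:v\le\hat k_i<2\lambda v\}$ for each $v\in V$, by decreasing $\alpha_i$;
- $G''=\mathcal L$, by decreasing $\hat k_i$.

A *range* is the intersection of a prefix of a group with some $\mathcal I_t$. There are polynomially many ranges.

For an open slot $t$, let $v_t$ be the least $v\in V$ with $v\ge r_t$, or $\infty$ if there is none. A source in $\mathcal L\cap\mathcal I_t$ is *large at $t$* if $\hat k_i\ge2\lambda v_t$.

**Algorithm 1: ScaleRound**

1. Compute an admissible point $(x,y)$.
2. Select the heavy sources, with outputs (3). Stop if no slot is open.
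3. Set $\alpha_i=1$ for all $i\in\mathcal L$, and compute $\gamma$ from (5).
4. While some $i$ has $\sum_{t\text{ open}}s_i(t)>E_i/2$, halve $\alpha_i$ and recompute $\gamma$.
5. Using Lemma A.3, select $Z\subseteq\mathcal L$ with $|Z\cap R|\ge\lfloor p(R)\rfloor$ for every range $R$.
6. In each open slot $t$, let $i\in Z$ output $r_t$ if it is large at $t$, and $s_i(t)$ otherwise. In all other slots it outputs zero.

**Theorem 3.1.** *For every rational $\varepsilon\in(0,1]$, ScaleRound runs in randomized polynomial time and returns a $(1+\varepsilon)$-feasible solution. Its expected cost is $O(\varepsilon^{-1}\log\log4\lambda)$ times the cost of the admissible point, and hence $O(\varepsilon^{-1}\log\log4\lambda)\cdot\mathrm{OPT}$.*

The proof is in Appendix A.1. An operator who cannot tolerate any violation can hold the extra energy in reserve, by running the algorithm with capacities $c_i/(1+\varepsilon)$. If that derated instance is feasible, the output respects all true capacities, and the guarantee holds against the derated optimum.

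### 3.3 Sources without Power Limits

Suppose now that $k_i\ge c_i$ for every $i$, so that (1b) is redundant. The problem remains NP-hard [18], but the obstruction of Theorem 2.1 disappears.

**Theorem 3.2.** *If $k_i\ge c_i$ for all $i$, a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

Without power limits, a greedy dispatcher leaves a shortage unserved only when all available sources are empty. Such a slot splits the schedule into independent parts. Appendix A.2 turns this observation into a dynamic program.

## 4 TIGHTNESS OF THE ROUNDING

No rounding of S3P-FC can improve on either factor in Theorem 3.1.

**Theorem 4.1.** *There is an absolute constant $c_1>0$ with the following property. For every rational $\varepsilon\in(0,1/4]$ there are feasible instances, with $\lambda$ arbitrarily large, on which every $(1+\varepsilon)$-feasible solution costs at least $c_1\varepsilon^{-1}\log\log4\lambda$ times the optimum of S3P-FC.*

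*Proof.* We use a result of Pach and Tardos [20, Lemma 2.1 and the proof of Theorem 1]. For every integer $\rho\ge2$ there is a family of $m=(3\rho-3)4^{3\rho-5}$ axis-parallel rectangles such that at least $m/2$ of them are needed to cover all points lying in $\rho$ or more rectangles.

Take $\rho$ large enough that $m\ge1/\varepsilon$. Keep one such point for each distinct set of containing rectangles. This leaves $P=O(m^2)$ points. Discard the rectangles that contain none of them. Let $h(e)\in\{1,\dots,P\}$ be the rank of the vertical coordinate of point $e$, and let $M=\lceil3mP/\varepsilon\rceil$.

Each point $e$ becomes a block of $M^{2h(e)}$ slots, each with shortage $M^{P-h(e)}$. The total shortage of the block is $D_e=M^{P+h(e)}$. Blocks are ordered by horizontal coordinate. Each block has its own free source, available only there, with power $M^{P-h(e)}$ and capacity $(1-2\varepsilon)D_e$.

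Each rectangle $i$ becomes a source with $f_i=1$. Its window runs from the first to the last block whose point it contains. If $h_i^-$ and $h_i^+$ are the least and greatest ranks of its points, we set
$$k_i=M^{P-h_i^-},\qquad c_i=PM^{P+h_i^+}.$$
Unit costs are zero. A common rescaling of shortages, powers and capacities makes the data integral. Source $i$ can serve all blocks of its points in full, so the instance is feasible.

*Fractional cost.* Give each rectangle $x_i=2\varepsilon/\rho$, with $y_i(t)=x_id_t$ on the blocks of its points. Give each free source $x=1$ and output $(1-2\varepsilon)d_t$. Constraints (1a)–(1c) hold.

Every source with positive output at $t$ has power at least $d_t$, so it lies outside any set $A$ in (2). Since $r\le d_t$, the free source contributes at least $(1-2\varepsilon)r$ to (2), and the rectangles contribute at least $2\varepsilon r$. Thus S3P-FC has value at most $2\varepsilon m/\rho$.

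*Integral cost.* The free source of block $e$ supplies at most $(1+\varepsilon)(1-2\varepsilon)D_e\le(1-\varepsilon)D_e$. Consider a rectangle that is available in this block but does not contain $e$. There are two cases.

- If $h(e)<h_i^-$, its power limit allows it to supply at most $D_e/M$.
- If $h(e)>h_i^+$, its energy allows it to supply at most $2PD_e/M$.

Together, such rectangles supply at most $2mPD_e/M<\varepsilon D_e$. The selected rectangles must therefore cover every point, which costs at least $m/2$.

The ratio is at least $\rho/(4\varepsilon)$. Since $\lambda\le\kappa\le M^P$, we have $\log\log4\lambda=O(\log m)=O(\rho)$. Finally, Theorem 3.1 applied to an optimal point of S3P-FC shows that $\lambda\to\infty$ as $\rho\to\infty$. □

## 5 RELATED WORK

The first related category is capacitated covering without geometric structure. Greedy algorithms for submodular cover [23], and their extensions to assignment costs [9], have ratios logarithmic in the size and magnitude of the data. The online algorithms of [4], on which [18] builds, have polylogarithmic cost ratio and logarithmic violation. Constant factors are known for metric capacitated facility location [2], and for covering by capacitated balls that may be enlarged [5]. Availability windows define no such metric and cannot be enlarged.

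The second category is covering with fixed supply profiles, which includes interval cover [12]. Chakrabarty et al. [13] and Bansal and Pruhs [7] reduce such problems to priority covering and multi-cover. Bansal and Batra [6] handle non-uniform profiles and apply them to multi-machine scheduling with a common release time. Our selection stage follows this line and uses quasi-uniform sampling [8, 14, 22] as a black box.

Our halving procedure and its gap argument adapt the proportional allocation method of Agrawal et al. [1]. The new step is to use such a scaling to turn depletable capacities and unit costs into a priority order, to which geometric rounding then applies.

The third category is dynamic programming on a line. Capacitated lot-sizing, which corresponds to sources that never depart and have no power limit, has an FPTAS [21]. Even et al. [16] treat the transposed problem, in which capacitated points serve intervals. Our recursion over departure order is modeled on Lawler's algorithm for minimizing the weight of late jobs [19].

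Finally, Angeli et al. [3] study the dispatch of a given fleet with power limits and partial availability. They do not consider selecting the fleet.

## 6 CONCLUSION AND FUTURE WORK

Offline S3P has an FPTAS without power limits and is set-cover hard with them. A fixed relative energy reserve brings the ratio down to $O(\log\log 4T)$, and to a constant when the paid sources have comparable power.

Two questions remain open. First, our hardness proof needs exponentially large numbers, so polynomially bounded data may allow a sub-logarithmic ratio with no reserve. Second, Theorem 4.1 limits only the rounding of S3P-FC, and other methods may avoid the $\log\log$ factor.

## A APPENDIX

### A.1 Proof of Theorem 3.1

Heavy sources obey their power limits and use at most $(1+\varepsilon)c_i$ energy. Their cost is at most $1/\delta$ times their fractional cost. We may therefore assume that some slot is open.

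Every source in $A_t$ has $x_i\ge1/2$ by (1b). It is thus heavy and outputs $k_i$ at $t$. It suffices to show that the selected light sources supply $r_t$ in each open slot. Below, $t$ ranges over open slots only.

**Lemma A.1.** *We have $r_t>0$. The numbers $q_i(t)=\frac12\min\{y_i(t)/x_i,\ r_t\}$, for $i\in\mathcal L$, satisfy*
$$q_i(t)\le\mu_i(t),\qquad\sum_tq_i(t)\le\frac{E_i}2,\qquad\sum_{i\in\mathcal L}p_iq_i(t)\ge20r_t.$$

*Proof.* Let $Y_t$ be the total fractional output at $t$ of the heavy sources outside $A_t$. The slot is open, so $r_t>(1+\varepsilon)Y_t\ge0$. Inequality (2) for $A_t$ gives
$$\sum_{i\in\mathcal L}\min\{y_i(t),r_tx_i\}\ge r_t-\frac{r_t}{1+\varepsilon}\ge\frac{\varepsilon r_t}2.$$
Dividing by $2\delta$ proves the third claim. The first follows from $y_i(t)/x_i\le\min\{k_i,E_i\}<2\hat k_i$. The second follows from the definition of $E_i$. □

In particular $\sum_ip_i\mu_i(t)\ge20r_t$, so (5) has a solution for every positive $\alpha$. Its left side is piecewise linear in $\gamma_t$, so the least solution is computable in polynomial time.

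**Lemma A.2.** *Step 4 stops after polynomially many halvings.*

*Proof.* Call $\ell_i=\sum_ts_i(t)$ the load of source $i$. Halving $\alpha_i$ cannot decrease any $\gamma_t$. It therefore decreases no other load, and it leaves at least half of $\ell_i$. Consequently, a source that has ever been halved satisfies
$$\ell_i>E_i/4\tag{6}$$
from then on. By (5) and Lemma A.1,
$$\sum_ip_i\ell_i=5\sum_tr_t\le\frac18\sum_ip_iE_i.$$
Hence, at every stage, some source still has $\alpha_i=1$.

Let $g$ be the least positive integer with $2^g\ge8T\max_tr_t/\min_iE_i$. It is polynomially bounded in the input size. Suppose that some factor reaches $2^{-ng}$. There are at most $n$ distinct factors, so two consecutive values differ by a factor of at least $2^g$. Let $Q$ be the nonempty set of sources below this gap. We bound their output at a slot $t$ in two cases.

**Case 1:** every $j\in\mathcal L\setminus Q$ has $s_j(t)=\mu_j(t)$. By Lemma A.1,
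$$\sum_{i\in Q}p_is_i(t)=5r_t-\sum_{j\in\mathcal L\setminus Q}p_j\mu_j(t)\le\frac14\sum_{i\in\mathcal L}p_iq_i(t)-\sum_{j\in\mathcal L\setminus Q}p_jq_j(t)\le\frac14\sum_{i\in Q}p_iq_i(t).$$

**Case 2:** some $j\in\mathcal L\setminus Q$ has $\alpha_j\gamma_t<\mu_j(t)\le r_t$. Then every $i\in Q$ has $s_i(t)\le2^{-g}r_t\le E_i/(8T)$.

Summing over the slots gives
$$\sum_{i\in Q}p_i\ell_i\le\Big(\frac18+\frac18\Big)\sum_{i\in Q}p_iE_i.$$
All members of $Q$ have been halved, so this contradicts (6). There are thus at most $n^2g$ halvings. □

For the selection stage we use the multi-cover theorem of Bansal and Pruhs [8], in the following special case and in hitting-set form.

> Let $\mathcal R$ be a family of subsets of a finite set $\mathcal L$ with costs $\pi_i\ge0$, and let $\varphi\ge2$. Suppose that for every $Y\subseteq\mathcal L$ and $h\ge1$, at most $\varphi|Y|h$ distinct nonempty sets of size at most $h$ have the form $R\cap Y$ with $R\in\mathcal R$. Let $p\in[0,1]^{\mathcal L}$ satisfy integer requirements $p(R)\ge n_R$. Then a randomized polynomial-time algorithm finds $Z\subseteq\mathcal L$ with $|Z\cap R|\ge n_R$ for all $R\in\mathcal R$, of expected cost $O(\log\varphi)\sum_i\pi_ip_i$.

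**Lemma A.3.** *Step 5 can be carried out in randomized polynomial time, with $\mathbb E[\pi(Z)]=O(\log\log4\lambda)\sum_i\pi_ip_i$.*

*Proof.* Fix $Y\subseteq\mathcal L$ and a group $G$. The set of available members of $Y\cap G$ changes only at their arrivals and departures. It therefore takes at most $2|Y\cap G|$ nonempty values.

For each such value, its intersections with the prefixes of $G$ are nested. At most $h$ of them are nonempty and of size at most $h$. So the ranges of $G$ give at most $2h|Y\cap G|$ of the sets to be counted.

Each source lies in one group $G_v$, in at most $\log\lambda+2$ groups $G'_v$, and in $G''$. The theorem therefore applies with $\varphi=2(\log\lambda+4)$ and $n_R=\lfloor p(R)\rfloor$. □

**Lemma A.4.** *Fix a group $G$ and a slot $t$. Let the numbers $z_i\in[0,C]$, for $i\in G\cap\mathcal I_t$, be nonincreasing along the order of $G$. Then*
$$\sum_{i\in Z\cap G\cap\mathcal I_t}z_i\ \ge\sum_{i\in G\cap\mathcal I_t}p_iz_i-C.$$

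*Proof.* For $0<\theta\le C$, the set $R_\theta=\{i\in G\cap\mathcal I_t:z_i\ge\theta\}$ is empty or a range. Hence $|Z\cap R_\theta|\ge p(R_\theta)-1$. Integrate over $\theta$. □

We now complete the proof. For every light source, let $\hat y_i(t)$ be the output that Step 6 would assign if it were selected. Then $s_i(t)\le\hat y_i(t)\le\hat k_i\le k_i$, so the power limits hold.

**Energy.** If $\kappa\le T$, no source is ever large. Indeed, light sources are paid, so any two values in $V$ have ratio less than $2\kappa=2\lambda$.

If $\kappa>T$, a source that is large at $t$ outputs $r_t\le\hat k_i/(2T)\le E_i/(2T)$. Such slots use at most $E_i/2$ in total.

In either case the remaining slots use at most $E_i/2$, by the stopping rule of Step 4. Each light source thus uses at most $E_i\le c_i$.

**Coverage.** Fix an open slot $t$. Split $\mathcal L\cap\mathcal I_t$ into three parts and apply Lemma A.4 to each.

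1. *Sources with $\hat k_i<r_t$.* In $G_v$ with $v<r_t$, the outputs are $\min\{v,\alpha_i\gamma_t\}$, so the loss is at most $v$. These values of $v$ are distinct powers of two, so the losses total less than $2r_t$.
2. *Sources in $G'_{v_t}$, if $v_t$ is finite.* The outputs are $\min\{r_t,\alpha_i\gamma_t\}$, and the loss is at most $r_t$.
3. *Large sources.* Use $G''$, with $z_i=r_t$ for large sources and $z_i=0$ otherwise. The loss is at most $r_t$.

Together with (5), this gives
$$\sum_{i\in Z}\hat y_i(t)\ge\sum_{i\in\mathcal L}p_i\hat y_i(t)-4r_t\ge r_t.$$

**Cost.** A selected light source costs at most $\pi_i$. Moreover, $p_i\pi_i$ is exactly $1/\delta$ times its fractional cost. Lemma A.3 and $1/\delta=80/\varepsilon$ give the claimed bound. □

### A.2 Proof of Theorem 3.2

Number the sources so that $b_1\le\dots\le b_n$. Write $d[s,t)=\sum_{s\le\tau<t}d_\tau$, which is zero if $t\le s$.

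Given an energy budget for each source, the *earliest-departure rule* visits the slots in order. In each slot it draws from the available sources in index order, until the shortage is met or all of them are empty. This rule minimizes the total unserved shortage: after scaling to integers, it is Glover's maximum matching algorithm for convex bipartite graphs [17]. Applying this fact to truncated horizons shows that the rule minimizes the unserved shortage in every prefix simultaneously.

**States.** Fix a price unit $\eta\ge0$. For an integer $w\ge0$, let $E_i(w)$ be the largest $E\in[0,c_i]$ such that $E=0$ or $f_i+u_iE\le w\eta$.

Let $0\le j\le n$ and $1\le s\le v\le t\le T+1$. A *plan* for the state $(j,s,v,t,w)$ does the following:

- It uses only sources $i\le j$ with $a_i\in[s,t)$.
- It assigns them nonnegative integer payments $w_i$ that sum to at most $w$.
- It schedules each of them within $\mathcal T_i\cap[s,t)$, using energy at most $E_i(w_i)$.
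- It serves the slots in $[s,v)$ completely.

Let $U_j(s,v,t,w)$ be the least shortage in $[s,t)$ that a plan leaves unserved, or $\infty$ if there is no plan.

**Recurrence.** The value $U_0$ is $d[s,t)$ if $d[s,v)=0$, and $\infty$ otherwise. If $a_j\notin[s,t)$, then $U_j=U_{j-1}$ at this state. Otherwise put
$$t'=\min\{t,b_j+1\},\qquad v'=\min\{\max\{v,a_j\},t'\}.$$
No source $i\le j$ is available in $[t',t)$. So $U_j=\infty$ if $d[t',v)>0$. In the remaining case we claim that
$$U_j(s,v,t,w)=d[t',t)+\min\Big\{h_1+\big[h_2+h_3-E_j(w^0)\big]^+\Big\},\tag{7}$$
where
$$
\begin{aligned}
h_1&=U_{j-1}(s,\ \min\{v,s_1\},\ s_1,\ w^1),\\
h_2&=U_{j-1}(s_1,\ \min\{a_j,s_2\},\ s_2,\ w^2),\\
h_3&=U_{j-1}(s_2,\ v',\ t',\ w^3).
\end{aligned}
$$
The minimum is over $s\le s_1\le a_j$, over $s_1\le s_2\le v'$, and over nonnegative integers with $w^0+w^1+w^2+w^3=w$, subject to $h_2\le E_j(w^0)$.

*The left side is at most the right side.* The three subplans use disjoint sets of sources, because their arrival intervals are disjoint. The second leaves shortage only in $[a_j,s_2)$, and the third only in $[v',t')$. Both intervals lie in $\mathcal T_j$.

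Let source $j$ serve all of $h_2$, and then as much of $h_3$ as it can. The combined schedule fully serves $[s,\min\{v,s_1\})$ and $[s_1,v')$. Every other slot of $[s,v)$ lies in $[t',v)$ and has no shortage. The result is a plan with the value in (7).

*The left side is at least the right side.* Take an optimal plan, and let $w^0$ be the payment to source $j$. By prefix optimality, we may assume that the plan follows the earliest-departure rule. Source $j$ comes last in that rule, so it does not affect the other sources.

Call a slot *short* if the sources $i<j$ do not cover it. After a short slot, every such source that has already arrived is empty or has departed. Let $s_1$ be the slot after the last short slot in $[s,a_j)$. Let $s_2$ be the slot after the last short slot in $[s,v')$. In either case use $s$ if there is no such slot.

No source $i<j$ that arrives before $s_1$ supplies energy at or after $s_1$, and the same holds for $s_2$. The schedule of these sources therefore splits into schedules on $[s,s_1)$, $[s_1,s_2)$ and $[s_2,t')$, each using only the sources that arrive there.

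The first of these serves $[s,\min\{v,s_1\})$, because source $j$ has not yet arrived. The other two serve their required prefixes by the choice of $s_1$ and $s_2$. They are thus plans for the three states in (7), and they leave unserved amounts $h'_1\ge h_1$, $h'_2\ge h_2$ and $h'_3\ge h_3$.

The amount $h'_2$ lies in $[a_j,v')$. If this interval is nonempty, it is contained in $[s,v)$, so source $j$ must serve all of $h'_2$. Hence $h_2\le h'_2\le E_j(w^0)$.

Source $j$ cannot serve any of $h'_1$. The plan therefore leaves at least
$$d[t',t)+h'_1+\big[h'_2+h'_3-E_j(w^0)\big]^+$$
unserved. This expression is nondecreasing in each of $h'_1,h'_2,h'_3$, which proves (7).

**Choice of the price unit.** Let $W=\lceil2n/\varepsilon\rceil+n$. Try $B=0,1,2,4,\dots$ up to $2\sum_i(f_i+u_ic_i)$, with $\eta=\varepsilon B/(2n)$. For each $B$, find the least $w\le W$ with $U_n(1,T+1,T+1,w)=0$, if there is one. The corresponding plan is a feasible solution of cost at most $w\eta$. Return the cheapest solution found.

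If $\mathrm{OPT}=0$, the trial $B=0$ succeeds. Otherwise some trial has $B/2<\mathrm{OPT}\le B$. In that trial, round the cost of each source in an optimal solution up to a multiple of $\eta$. This gives a plan with $w\le\mathrm{OPT}/\eta+n\le W$, and
$$w\eta\le\mathrm{OPT}+\varepsilon B/2\le(1+\varepsilon)\mathrm{OPT}.$$

Each trial has $O(nT^3W)$ states and $O(T^2W^3)$ choices per state. All values have polynomial bit length, and the number of trials is polynomial in the input size. □
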